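# Formulations of Nearly Optimal Size for the Balanced Minimum Evolution Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

The Balanced Minimum Evolution Problem (BMEP) asks for an unrooted binary tree on $n$ taxa that minimizes a linear function of the weights $2^{-\tau_{ij}}$, where $\tau_{ij}$ counts the edges between taxa $i$ and $j$. Catanzaro, Labbé, Pesenti and Salazar-González modeled it as a mixed integer linear program of size $\Theta(n^4)$, and later models covering all trees have $\Theta(n^3)$ variables. In this article we give two smaller models. The first has size $O(n^2\log n)$, coefficients in $\{0,\pm1,\pm2\}$, and $\lceil\log_2(2n-5)!!\rceil$ binary variables. The second has size $O(n^2)$ and $n^2/2+O(n\log n)$ inequalities, at the price of general integer variables and coefficients up to $2^{n-1}$. Among rational models whose solutions project exactly onto the weight vectors of the trees, the first has the fewest possible integer variables, and the second has the fewest possible inequalities up to a factor $1+o(1)$. We also disprove, for every $n\ge 3692$, the conjecture of the same authors that symmetry, the Kraft equalities, their third equality and the four-point condition on the taxa characterize the integer matrices $\tau$ arising from trees.

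**Keywords:** balanced minimum evolution, mixed integer programming, extended formulations, sorting networks, Kraft equality, four-point condition.

## 1 Introduction

Distance methods in molecular phylogenetics infer the history of a set $\Gamma=\{1,\dots,n\}$ of species, or *taxa*, from their pairwise dissimilarities $d_{ij}$. The history is represented by a *phylogeny*, that is, a tree whose leaves are the taxa and whose internal vertices have degree three. There are $(2n-5)!!$ phylogenies of $\Gamma$, so a criterion is needed to choose among them. The criterion of Pauplin (2000) leads to the following problem.

**Problem.** *The Balanced Minimum Evolution Problem (BMEP).* Find a phylogeny $T$ that minimizes
$$\mathcal L(T)=\sum_{i\ne j}d_{ij}\,2^{-\tau_{ij}},$$
where the *topological distance* $\tau_{ij}$ is the number of edges between $i$ and $j$ in $T$.

The criterion is statistically consistent (Desper and Gascuel, 2004), and the problem is $\mathcal{NP}$-hard (Fiorini and Joret, 2012). Catanzaro et al. (2012) gave a polynomial size model, called PL4, with $\Theta(n^4)$ variables and constraints. Catanzaro et al. (2025) reduced the number of variables to $\Theta(n^3)$. Leahy and Skums (2026) use $O(n^2L)$ variables for trees of depth at most $L$, which is again cubic when all phylogenies are allowed. Chindelevitch et al. (2026) study a convex relaxation in $\binom n2$ variables, which has exponentially many inequalities and requires its own branching scheme. Their membership model has $\Theta(n^3)$ variables.

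To compare models, let $\mathcal W$ be the set of the vectors $w(T)=(2^{-\tau_{ij}})_{i<j}$. A *formulation* is a system of rational linear equations and inequalities in $w$ and further variables, some declared integer, whose solutions project exactly onto $\mathcal W$. Minimizing $2\sum_{i<j}d_{ij}w_{ij}$ over it solves the BMEP for any data. Its *size* is the total number of variables, constraints and nonzero coefficients. Bounds on variables count as inequalities.

In this article we prove the following results, for $n\geq4$ and with no restriction on the phylogenies.

1. There is a formulation of size $O(n^2\log n)$, with coefficients in $\{0,\pm1,\pm2\}$, whose only integer variables are $\lceil\log_2(2n-5)!!\rceil=n\log_2n+O(n)$ binary ones. No formulation has fewer integer variables (Propositions 8 and 9).
2. There is a formulation of size $O(n^2)$ with $\binom n2+O(n\log n)$ inequalities. It uses general integer variables and coefficients up to $2^{n-1}$. Every formulation has at least $\binom n2-n$ inequalities (Propositions 7 and 10).

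These are statements about size. We make no claim about the strength of the linear relaxations or about running times.

We also answer the question raised in Section 2 of Catanzaro et al. (2012). They conjectured that conditions (1)–(4) below characterize the topological distances among integer collections, and reported that this holds for $n\le15$. Sufficiency is known under the *strong* four-point condition, which forbids ties among the three sums of a quartet, together with the triangular inequalities (Catanzaro et al., 2020b, 2025). With no four-point condition at all, the remaining conditions suffice exactly when $n\le11$ (Catanzaro et al., 2024, 2025; Chindelevitch et al., 2026). To our knowledge, the original conjecture had remained open. We show that it fails for every $n\ge3692$, even with the triangular inequalities (Proposition 2), and that it becomes true when the split inequalities are added (Proposition 3).

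## 2 Notations and Properties of the Topological Distances

We denote by $\Theta$ the set of the collections $\tau=(\tau_{ij})_{i\neq j}$ that arise from phylogenies of $\Gamma$. Distinct phylogenies give distinct collections. By Catanzaro et al. (2012), every $\tau\in\Theta$ has entries in $\{2,\dots,n-1\}$ and satisfies, for all distinct taxa $i,j,k,l$,

$$\tau_{ij}=\tau_{ji},\tag{1}$$
$$\sum_{j\ne i}2^{-\tau_{ij}}=\tfrac12,\tag{2}$$
$$\sum_{i}\sum_{j\ne i}\tau_{ij}2^{-\tau_{ij}}=2n-3,\tag{3}$$
$$\tau_{ij}+\tau_{kl}\le\max\{\tau_{ik}+\tau_{jl},\ \tau_{il}+\tau_{jk}\},\tag{4}$$
$$\tau_{ik}+\tau_{kj}\ge\tau_{ij}+2.\tag{5}$$

These are, in order, the *symmetry equalities*, the *Kraft equalities*, the *third equality*, the *four-point condition* and the *triangular inequalities*.

### 2.1 A Counterexample to the Conjecture

The distances between the leaves of any tree with nonnegative edge lengths satisfy (1) and (4). We build such a tree from pieces whose contributions to (2) and (3) can be tracked exactly.

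A *clade* $C$ is a rooted tree whose edges all have length $1/2$. Its leaves are its taxa, and $|C|$ is their number. In this subsection, $\delta_i$ is the distance from taxon $i$ to the root and $\tau_{ij}$ is the distance between taxa $i$ and $j$.

**Definition 1.** *A clade has* type $[\alpha,\beta,k]$ *if all the numbers $\tau_{ij}$ and $\delta_i-k/2$ are integers, and*
$$\sum_i2^{-\delta_i}=\alpha2^{-k/2},\qquad \sum_{j\ne i}2^{-\tau_{ij}}+\beta2^{-k/2-\delta_i}=\tfrac12\quad\forall\, i.$$
*Its* excess *is then*
$$E(C)=\sum_{i\ne j}\tau_{ij}2^{-\tau_{ij}}+2\beta2^{-k/2}\sum_i\delta_i2^{-\delta_i}-2|C|.$$

The symbols $[\alpha,\beta,k]$ and $[2\alpha,2\beta,k+2]$ describe the same type and give the same excess. A clade with $\beta=0$ satisfies (2), and it satisfies (3) exactly when $E(C)=-3$.

We use two operations. The *lift* $C^t$ places a new root above the old one, at the end of a path of $t$ edges. The *join* $C_1+\dots+C_r$ identifies the roots of disjoint clades, each having at least one edge. We write $rC$ for the join of $r$ copies of $C$.

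**Proposition 1.**

(a) *If $C$ has type $[\alpha,\beta,k]$, then $C^t$ has type $[\alpha,2^t\beta,k+t]$ and excess $E(C)+t\alpha\beta2^{-k}$.*

(b) *If $C_s$ has type $[\alpha_s,\theta-\alpha_s,k]$ for $s=1,\dots,r$, and $\alpha=\sum_s\alpha_s\le\theta$, then the join has type $[\alpha,\theta-\alpha,k]$ and excess $\sum_sE(C_s)$.*

*Proof.* (a) One lift adds $1/2$ to each $\delta_i$ and does not change $\tau$. Replacing $(\beta,k)$ by $(2\beta,k+1)$ preserves each number $\beta2^{-k/2-\delta_i}$, which gives the type. The excess grows by the sum of these numbers, namely $\alpha\beta2^{-k}$. This quantity is itself preserved by the lift, so the claim follows by induction on $t$.

(b) For taxa $i,j$ in different clades, $\tau_{ij}=\delta_i+\delta_j$ is an integer. For $i\in C_s$, the other clades add $(\alpha-\alpha_s)2^{-k/2-\delta_i}$ to $\sum_j2^{-\tau_{ij}}$, which gives the type.

Let $\Delta_s=2^{-k/2}\sum_{i\in C_s}\delta_i2^{-\delta_i}$. The new ordered pairs add $2\sum_s(\alpha-\alpha_s)\Delta_s$ to the first term of the excess. The second term becomes $2(\theta-\alpha)\sum_s\Delta_s$. These two quantities add up to $2\sum_s(\theta-\alpha_s)\Delta_s$, which is the sum of the former second terms. □

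**Proposition 2.** *For every $n\ge3692$ there is an integer collection $\tau\notin\Theta$ on $n$ taxa that satisfies (1)–(5).*

*Proof.* Let $I$ be the clade consisting of a single taxon, located at the root. It has type $[2,1,2]$ and excess $-2$. By Proposition 1(a), the clades $I^2$, $I^3$, $I^4$ have types $[1,2,2]$, $[1,4,3]$, $[1,8,4]$ and excesses $-1$, $-1/2$, $0$.

Each row of Table 1 applies Proposition 1(b) and then Proposition 1(a). For $X_4$, note that $K^1$ has type $[4,4,5]$ and excess $-3/2$. For $X_8$, write the type of $I^4$ as $[8,64,10]$.

| Clade | Taxa | Type of the join | Excess of the join | Final type | Final excess |
|---|---|---|---|---|---|
| $K=2I^2$ | 2 | $[2,1,2]$ | $-2$ | $[2,1,2]$ | $-2$ |
| $P=(4I^3)^1$ | 4 | $[4,1,3]$ | $-2$ | $[2,1,2]$ | $-3/2$ |
| $Y=(6I^4)^2$ | 6 | $[6,3,4]$ | $0$ | $[3,6,4]$ | $9/4$ |
| $Z=(Y+5I^4)^2$ | 11 | $[8,1,4]$ | $9/4$ | $[2,1,2]$ | $13/4$ |
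| $X_1=(3I^3)^1$ | 3 | $[3,2,3]$ | $-3/2$ | $[3,4,4]$ | $-3/4$ |
| $X_2=(2X_1)^4$ | 6 | $[6,1,4]$ | $-3/2$ | $[3,8,6]$ | $0$ |
| $X_3=(2X_2)^1$ | 12 | $[6,5,6]$ | $0$ | $[3,5,5]$ | $15/32$ |
| $X_4=(X_3+K^1)^3$ | 14 | $[7,1,5]$ | $-33/32$ | $[7,8,8]$ | $-3/8$ |
| $X_5=(2X_4)^8$ | 28 | $[14,1,8]$ | $-3/4$ | $[7,128,14]$ | $-5/16$ |
| $X_6=(8X_5)^2$ | 224 | $[56,79,14]$ | $-5/2$ | $[14,79,12]$ | $-2007/1024$ |
| $X_7=(2X_6)^2$ | 448 | $[28,65,12]$ | $-2007/512$ | $[7,65,10]$ | $-97/32$ |
| $X_8=8X_7+2I^4$ | 3586 | $[72,0,10]$ | $-97/4$ | $[72,0,10]$ | $-97/4$ |

Table 1: The clades used in the counterexample.

The clades $K$, $P$ and $Z$ have the same type as $I$. Hence any of them can replace a copy of $I$ in the construction without changing any later type. By Proposition 1, such a replacement raises the final excess by $0$, $1/2$ and $21/4$, respectively. It raises the number of taxa by $1$, $3$ and $10$.

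In $X_8$, replace one copy of $I$ by $Z$ and 32 copies by $P$. The resulting clade has $3586+10+96=3692$ taxa, $\beta=0$, and excess
$$-\tfrac{97}{4}+\tfrac{21}{4}+16=-3.$$
Repeated replacements of $I$ by $K$ give any larger number of taxa. The distances are integers and satisfy (1)–(4).

Every taxon is lifted at least twice before its first join. It is therefore at distance at least $1$ from the path between any two other taxa, which is (5).

Finally, take four taxa in different branches at the root. The three sums in (4) are then equal. In a phylogeny one of these sums is strictly smaller than the other two, so $\tau\notin\Theta$. □

### 2.2 Restoring Sufficiency

Every $\tau\in\Theta$ satisfies the *split inequalities*
$$c(S):=\sum_{i\in S}\sum_{j\notin S}2^{-\tau_{ij}}\ge\tfrac12\qquad\forall\ \emptyset\ne S\subsetneq\Gamma,\tag{6}$$
with equality when an edge of the phylogeny separates $S$ from its complement (Forcey et al., 2017; Catanzaro et al., 2020b). The counterexample violates them, since the taxa of an unmodified copy of $X_2$ have $c(S)=3/8$.

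The next proposition shows that (6) repairs the conjecture and makes integrality unnecessary. Its convexity step is a variant of the pinning theorem of Chindelevitch et al. (2026), which builds on the entropy interpretation of (3) in Catanzaro et al. (2020a).

**Proposition 3.** *A real collection $\tau$ belongs to $\Theta$ if and only if it satisfies (1)–(4) and (6).*

*Proof.* Only sufficiency needs a proof. Adding a large constant $M$ to every $\tau_{ij}$ gives a metric that satisfies the four-point condition. By Buneman (1974), this metric is realized by a tree with nonnegative edge lengths. After inserting edges of length zero, we may assume that the tree is a phylogeny $T$. Subtract $M/2$ from each pendant edge. We obtain lengths $a_e$ that realize $\tau$ and are nonnegative on the internal edges.

Let $S_e$ be the set of taxa on one side of edge $e$, and let $\tau^*$ be the topological distances of $T$. By (2), $c(S_e)=1/2$ for pendant edges. Hence (3), (6) and the equality case of (6) for $\tau^*$ give
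$$2n-3=\sum_{i\ne j}\tau_{ij}2^{-\tau_{ij}}=2\sum_ea_ec(S_e)\ge\sum_ea_e=\sum_{i\ne j}\tau_{ij}2^{-\tau^*_{ij}}.$$
Since $\tau^*$ satisfies (3), it follows that $\sum_{i\ne j}(\tau_{ij}-\tau^*_{ij})2^{-\tau^*_{ij}}\le0$.

By convexity,
$$2^{-\tau_{ij}}\ge2^{-\tau^*_{ij}}\bigl(1-(\tau_{ij}-\tau^*_{ij})\ln2\bigr),$$
with equality only if $\tau_{ij}=\tau_{ij}^*$. Summed over $i\neq j$, the left-hand sides give $n/2$ by (2), and the right-hand sides give at least $n/2$. Thus all these inequalities are tight, and $\tau=\tau^*$. □

## 3 MIP Formulations for the BMEP

The formulations in this section use no four-point condition. We encode a phylogeny by $O(n\log n)$ switches and recover its weights from a flow routed through them.

Sorting networks were used in extended formulations by Goemans (2015), and Cevallos et al. (2018) modeled the traveling salesman problem with $O(n\log n)$ integer variables. Our flow equations are the subtree averaging rule of Desper and Gascuel (2002), and our labels follow Miller et al. (1960).

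### 3.1 Encoding a Phylogeny by Switches

Let $V=\{v_3,\dots,v_n\}$ be the set of internal vertices. We give each vertex some *ports*, at which edges are attached:

- taxon 1 has one *lower* port;
- every other taxon has one *upper* port;
- every vertex of $V$ has one upper port and two lower ports.

We write $v(h)$ for the vertex of port $h$, and we denote the port of taxon $i$ simply by $i$. The sets $H^+$ and $H^-$ of upper and lower ports both have $m=2n-3$ elements. A bijection $\pi:H^+\to H^-$ defines a multigraph $G_\pi$ on $\Gamma\cup V$, with one edge joining $h$ to $\pi(h)$ for each $h\in H^+$. Every phylogeny arises in this way, as one sees by rooting it at taxon 1.

A *comparator* acts on two wires and exchanges their contents if they are out of order. Ajtai et al. (1983) proved that there is a sequence of $R=O(m\log m)$ comparators that sorts every input on $m$ wires. Fix such a sequence, and index the inputs by $H^+$ and the outputs by $H^-$. Replace the $r$-th comparator by a *switch*, which exchanges the contents of its wires if $z_r=1$ and leaves them in place if $z_r=0$.

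Each $z\in\{0,1\}^R$ then defines a bijection $\pi_z$. Every bijection $\pi$ occurs: number the lower ports in output order, place the key $\pi(h)$ on input $h$, sort, and record which comparators make an exchange.

For a switch with inputs $a,b$ and outputs $a',b'$, consider the constraints
$$a'+b'=a+b,\qquad -z_r\le a'-a\le z_r,\qquad -(1-z_r)\le a'-b\le1-z_r.\tag{7}$$
Let $N(z;x,y)$ be the system (7) for all switches, with network inputs $x\in\mathbb R^{H^+}$, network outputs $y\in\mathbb R^{H^-}$, and new continuous variables on the intermediate wires. It has size $O(n\log n)$.

For binary $z$, the system forces $y_{\pi_z(h)}=x_h$ for all $h\in H^+$. Conversely, it is solvable whenever these equalities hold and all entries of $x$ lie in $[0,1]$.

**Definition 2.** *The* tree block *consists of the system $N(z;\mu,(\lambda_{v(h)})_{h\in H^-})$ and the constraints*
$$\lambda_{v(h)}\ge\mu_h+\eta_n\quad(h\in H^+),\qquad \eta_0=1,\qquad 2\eta_t=\eta_{t-1}\quad(t=1,\dots,n),$$
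*where $\lambda,\mu,\eta$ are continuous variables.*

**Proposition 4.** *For binary $z$, the tree block is solvable if and only if $G_{\pi_z}$ is a phylogeny.*

*Proof.* In any solution, $\mu_h=\lambda_{v(\pi_z(h))}$. Hence $\lambda$ strictly decreases whenever we leave a vertex through its upper port. Repeating this move from any vertex must end at taxon 1, the only vertex without an upper port. So $G_{\pi_z}$ is connected. It has $2n-2$ vertices, $2n-3$ edges and the required degrees, so it is a phylogeny.

Conversely, let $G_{\pi_z}$ be a phylogeny. Each edge uses exactly one upper port, so a walk that always leaves through upper ports never reverses an edge. It is therefore a path, and it ends at taxon 1. Thus every upper port points toward taxon 1. Take $\lambda_v$ equal to $2^{-n}$ times the distance from $v$ to taxon 1. These values lie in $[0,1]$ and extend to a solution. □

We now let each taxon $i$ emit an amount $s_i$. Continuous variables $p_h$ and $q_h$ denote the amounts sent and received at port $h$. Superscripts $\pm$ denote restrictions to $H^\pm$.

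**Definition 3.** *The* flow block $F(s)$ *consists of the systems $N(z;p^+,q^-)$ and $N(z;q^+,p^-)$ and the equations*
$$p_i=s_i\quad(i\in\Gamma),\qquad 2p_h=q_{h'}+q_{h''}.$$
*The second equation is imposed for each port $h$ of an internal vertex, with $h'$ and $h''$ the other two ports of that vertex.*

**Proposition 5.** *Let $z$ be binary, let $G_{\pi_z}$ be a phylogeny $T$, and let $s\in[0,1]^\Gamma$. Then $F(s)$ is solvable, and every solution satisfies*
$$q_i=2\sum_{j\ne i}2^{-\tau_{ij}}s_j\qquad\forall\, i\in\Gamma.\tag{8}$$

*Proof.* Let $\bar h$ be the port at the other end of the edge at $h$. The two networks force $q_h=p_{\bar h}$ for all ports. Let $T_h$ be the component containing $v(h)$ after the edge at $h$ is deleted. We claim that
$$p_h=\sum_{j\in\Gamma\cap T_h}2^{-\operatorname{dist}(v(h),j)}s_j.$$
This is the equation $p_i=s_i$ when $v(h)$ is a taxon. Otherwise, $T_h$ consists of $v(h)$ joined to the smaller trees $T_{\overline{h'}}$ and $T_{\overline{h''}}$. Since $p_h=(p_{\overline{h'}}+p_{\overline{h''}})/2$, the claim follows by induction on the size of $T_h$.

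The same recursion shows that these values, with $q_h=p_{\bar h}$, satisfy the equations and lie in $[0,1]$. Hence the two network systems are solvable as well.

Finally, $q_i=p_{\bar i}$, and $v(\bar i)$ is at distance $\tau_{ij}-1$ from each taxon $j\ne i$. This gives (8). □

### 3.2 Two Formulations

The first formulation uses one flow per taxon. Let $e_j$ be the $j$-th unit vector.

**Formulation 1.** *Switched Flows (SF)*
$$\begin{aligned}\min\ &2\sum_{i<j}d_{ij}w_{ij}\\ \text{s.t. }&\text{the tree block},\quad z\in\{0,1\}^R,\\ &F(e_j)\text{ in its own variables }p^j,q^j&&\forall\, j\in\Gamma,\\ &2w_{ij}=q^j_i&&\forall\, i<j.\end{aligned}$$

**Proposition 6.** *SF is a formulation of size $O(n^2\log n)$. Its coefficients and right-hand sides lie in $\{0,\pm1,\pm2\}$, and its integer variables are $O(n\log n)$ binary ones.*

*Proof.* By Proposition 4, any solution defines a phylogeny $T$, and (8) gives $w=w(T)$. Conversely, every phylogeny equals $G_{\pi_z}$ for some $z$, which extends to a solution by Propositions 4 and 5. The model consists of $2n+1$ network systems and $O(n^2)$ further constraints with at most three terms each. □

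The second formulation superposes the $n$ flows at different scales and separates them as digits. This is in the spirit of the aggregation of integer equations (Bradley, 1971). Let $B=2^{n-1}$. We use one variable $W_{ij}=W_{ji}$ for each pair of taxa, and we set $W_{ii}=0$.

**Formulation 2.** *Packed Flow (PF)*
$$\begin{aligned}\min\ &2\sum_{i<j}d_{ij}w_{ij}\\ \text{s.t. }&\text{the tree block},\quad F(s),\quad z\in\{0,1\}^R,\\ &s_0=1,\quad Bs_j=s_{j-1}&&\forall\, j\in\Gamma,\\ &g_{in}=0,\quad Bg_{i,j-1}=W_{ij}+g_{ij}&&\forall\, i,j\in\Gamma,\\ &Bq_i=2g_{i0},\quad \textstyle\sum_jW_{ij}=B/2&&\forall\, i\in\Gamma,\\ &Bw_{ij}=W_{ij},\quad W_{ij}\ge0,\quad W_{ij}\in\mathbb Z&&\forall\, i<j.\end{aligned}$$

**Proposition 7.** *PF is a formulation of size $O(n^2)$ with $\binom n2+O(n\log n)$ inequalities. Its coefficients are integers of absolute value at most $2^{n-1}$.*

*Proof.* Any solution defines a phylogeny $T$. Put $W^*_{ij}=B2^{-\tau_{ij}}$ and $W^*_{ii}=0$. Since $2\le\tau_{ij}\le n-1$, these numbers are integers in $[0,B/4]$.

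The equations give $s_j=B^{-j}$ and $g_{i0}=\sum_jW_{ij}B^{-j}$. By (8), the equation $Bq_i=2g_{i0}$ therefore reads
$$\sum_jW^*_{ij}B^{-j}=\sum_jW_{ij}B^{-j}.$$
The $W_{ij}$ are nonnegative integers whose sum over $j$ is $B/2$. Hence both sides are finite expansions in base $B$. Their digits coincide, so $w=w(T)$.

Conversely, given $T$, choose $z$ with $G_{\pi_z}=T$ and set $W=W^*$. By (2) and Propositions 4 and 5, this choice extends to a solution.

PF contains three network systems, and its other constraints have $O(n^2)$ nonzero coefficients in total. Its only inequalities are those of the networks, the $m$ label inequalities, and the bounds on $z$ and $W$. □

So far we have used only that every bijection equals some $\pi_z$. In SF and PF one may therefore use a Waksman network, which has this property with $R\le m\lceil\log_2m\rceil$ (Beauquier and Darrot, 2002). This avoids the large constant of Ajtai et al. (1983). The next subsection does need a sorting network.

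### 3.3 Reducing the Number of Binary Variables

Let $\kappa=\lceil\log_2(2n-5)!!\rceil$. We compute the switch settings from the binary index of a phylogeny, using the standard simulation of Boolean circuits by linear constraints (see Yannakakis, 1991).

**Proposition 8.** *There is a formulation of size $O(n^2\log n)$, with coefficients and right-hand sides in $\{0,\pm1,\pm2\}$, whose only integer variables are $\kappa$ binary ones.*

*Proof.* We construct a Boolean circuit with $\kappa$ inputs, outputs $z_1,\dots,z_R$, and $O(n^2\log n)$ gates, such that every phylogeny equals $G_{\pi_z}$ for some input. The circuit has three stages.

*Stage 1: digits.* The integers $0\le x<(2n-5)!!=\prod_{k=3}^n(2k-5)$ correspond bijectively to their mixed radix digits $c_k\in\{0,\dots,2k-6\}$, $k=3,\dots,n$. To compute the digits, split the list of radices into halves and let $Q$ be the product of the first half. Then recurse on the remainder and the quotient of $x$ divided by $Q$.

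For $0\le x<2^b$ and $1\le Q\le2^b$,
$$\lfloor x/Q\rfloor=\bigl\lfloor x\,\lceil2^{2b}/Q\rceil\,2^{-2b}\bigr\rfloor,$$
because the rounding adds less than $2^{-b}\le1/Q$ to $x/Q$. Hence one split takes two multiplications by constants and one subtraction, all on $O(b)$ bits. This costs $O(b^{1.6})$ gates (Karatsuba and Ofman, 1962). At recursion depth $t$ there are at most $2^t$ splits, each with $b=O(2^{-t}n\log n)$. The total is $O((n\log n)^{1.6})=O(n^2)$ gates.

*Stage 2: stepwise addition.* List the upper ports in the order of their vertices $2,v_3,3,v_4,4,\dots,v_n,n$. Start with the single edge that joins taxa 2 and 1. For $k=3,\dots,n$, let $h$ be the $(c_k+1)$-th of the $2k-5$ upper ports already in use, and perform these updates:

- assign the old value of $\pi(h)$ to the upper port of $v_k$;
- assign the two lower ports of $v_k$ to $h$ and to the port of taxon $k$.

This inserts taxon $k$ on the edge at $h$. Every phylogeny is obtained from some sequence of digits, as one sees by deleting the taxa $n,n-1,\dots,3$ in turn.

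Store $\pi$ as an array of $m$ words of $O(\log n)$ bits. A step compares $c_k$ with each array index and performs one read and three writes. It costs $O(n\log n)$ gates, so the stage costs $O(n^2\log n)$ gates.

*Stage 3: routing.* Run the sorting network on the keys $\pi(h)$, and let $z_r$ record whether the $r$-th comparator makes an exchange. Then $\pi_z=\pi$. This stage costs $O(R\log n)$ gates.

Write the circuit with NOT and AND gates. Represent a NOT gate by $y=1-x$, and an AND gate by
$$y\ge0,\qquad y\le x_1,\qquad y\le x_2,\qquad y\ge x_1+x_2-1.$$
If the inputs of the circuit are binary, these constraints force every gate variable to take its Boolean value.

Add these constraints to SF, and require integrality of the $\kappa$ inputs only. In every solution $z$ is binary, so $w\in\mathcal W$ by Proposition 6. This also holds when the input is at least $(2n-5)!!$. Conversely, every phylogeny is produced by some input, so every vector of $\mathcal W$ is attained. □

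## 4 Lower Bounds on the Size of a Formulation

Two short arguments show that the counts in Propositions 7 and 8 are the best possible. The first is the midpoint argument of Lubin et al. (2022).

**Proposition 9.** *Every formulation has at least $\lceil\log_2(2n-5)!!\rceil$ integer variables.*

*Proof.* Suppose that there are $r$ integer variables, with $2^r<(2n-5)!!$. Choose one solution for each phylogeny. Two of these solutions, belonging to phylogenies $T\ne T'$, have integer parts that agree modulo 2. Their midpoint is again a solution, so $(w(T)+w(T'))/2\in\mathcal W$.

In some coordinate, $w(T)$ and $w(T')$ are distinct powers of two. The average of two distinct powers of two is not a power of two, a contradiction. □

**Proposition 10.** *Every formulation has at least $\binom n2-n$ inequalities.*

*Proof.* Write the linear constraints as $Ax\le b$ and $Cx=c$, where $A$ has $\nu$ rows. The space $\{u:Au=0,\ Cu=0\}$ has a basis of integer vectors. Adding any integer multiple of a basis vector to a solution gives another solution. Since $\mathcal W$ is finite, the $w$-part of each basis vector is zero.

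It follows that, on $\{x:Cx=c\}$, the vector $w$ is an affine function of $Ax\in\mathbb R^\nu$. The affine hull of $\mathcal W$ therefore has dimension at most $\nu$. This dimension equals $\binom n2-n$ (Eickmeyer et al., 2008). □

## 5 Conclusion

For formulations that project exactly onto the weight vectors of all phylogenies, we have determined two quantities. The minimum number of integer variables is $\lceil\log_2(2n-5)!!\rceil$, and it is attained with size $O(n^2\log n)$ and coefficients in $\{0,\pm1,\pm2\}$. The minimum number of inequalities is $n^2/2+O(n\log n)$, and this order is attained with size $O(n^2)$. The two bounds are reached by different formulations, and we do not know whether a single one can reach both. We have not tested the formulations numerically, and PF in particular would require exact arithmetic.

We have also shown that conditions (1)–(5) do not characterize the topological distances when $n\ge3692$, whereas (1)–(4) together with the split inequalities always do. The smallest $n$ for which the conjecture of Catanzaro et al. (2012) fails remains unknown.

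## References

M. Ajtai, J. Komlós, and E. Szemerédi. Sorting in $c\log n$ parallel steps. *Combinatorica*, 3:1–19, 1983.

B. Beauquier and E. Darrot. On arbitrary size Waksman networks and their vulnerability. *Parallel Processing Letters*, 12:287–296, 2002.

G. H. Bradley. Transformation of integer programs to knapsack problems. *Discrete Mathematics*, 1:29–45, 1971.

P. Buneman. A note on the metric properties of trees. *Journal of Combinatorial Theory, Series B*, 17:48–50, 1974.

D. Catanzaro, M. Labbé, R. Pesenti, and J.-J. Salazar-González. The balanced minimum evolution problem. *INFORMS Journal on Computing*, 24:276–294, 2012. Manuscript of September 2010.

D. Catanzaro, M. Frohn, and R. Pesenti. An information theory perspective on the balanced minimum evolution problem. *Operations Research Letters*, 48:362–367, 2020a.

D. Catanzaro, R. Pesenti, and L. Wolsey. On the balanced minimum evolution polytope. *Discrete Optimization*, 36:100570, 2020b.

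D. Catanzaro, R. Pesenti, and R. Ronco. Characterizing path-length matrices of unrooted binary trees. LIDAM Discussion Paper CORE 2024/28, 2024.

D. Catanzaro, R. Pesenti, A. Sapucaia, and L. Wolsey. Optimizing over path-length matrices of unrooted binary trees. *Mathematical Programming*, 2025.

A. Cevallos, S. Weltge, and R. Zenklusen. Lifting linear extension complexity bounds to the mixed-integer setting. In *Proceedings of SODA*, 2018.

L. Chindelevitch, M. Penn, and S. Bhatt. A compact weight-space integer programming formulation for balanced minimum evolution. arXiv:2610.23947, 2026.

R. Desper and O. Gascuel. Fast and accurate phylogeny reconstruction algorithms based on the minimum-evolution principle. *Journal of Computational Biology*, 9:687–705, 2002.

R. Desper and O. Gascuel. Theoretical foundation of the balanced minimum evolution method of phylogenetic inference and its relationship to weighted least-squares tree fitting. *Molecular Biology and Evolution*, 21:587–598, 2004.

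K. Eickmeyer, P. Huggins, L. Pachter, and R. Yoshida. On the optimality of the neighbor-joining algorithm. *Algorithms for Molecular Biology*, 3:5, 2008.

S. Fiorini and G. Joret. Approximating the balanced minimum evolution problem. *Operations Research Letters*, 40:31–35, 2012.

S. Forcey, L. Keefe, and W. Sands. Split-facets for balanced minimal evolution polytopes and the permutoassociahedron. *Bulletin of Mathematical Biology*, 79:975–994, 2017.

M. X. Goemans. Smallest compact formulation for the permutahedron. *Mathematical Programming*, 153:5–11, 2015.

A. Karatsuba and Yu. Ofman. Multiplication of many-digital numbers by automatic computers. *Doklady Akademii Nauk SSSR*, 145:293–294, 1962.

B. Leahy and P. Skums. A compact rooted-tree ILP formulation for the balanced minimum evolution problem. arXiv:2612.04269, 2026.

M. Lubin, J. P. Vielma, and I. Zadik. Mixed-integer convex representability. *Mathematics of Operations Research*, 47:720–749, 2022.

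C. E. Miller, A. W. Tucker, and R. A. Zemlin. Integer programming formulation of traveling salesman problems. *Journal of the ACM*, 7:326–329, 1960.

Y. Pauplin. Direct calculation of a tree length using a distance matrix. *Journal of Molecular Evolution*, 51:41–47, 2000.

M. Yannakakis. Expressing combinatorial optimization problems by linear programs. *Journal of Computer and System Sciences*, 43:441–466, 1991.
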